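# Testing Conditional Mean Independence Is as Hard as Learning Generative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent tests of conditional mean independence (CMI) control their size by assuming that a generative neural network has been trained accurately. We prove a converse. Suppose that a polynomial-time test controls its size over null distributions generated by networks of a given size, and has slightly more than trivial power against one elementary alternative in each dimension. Then every generative network can be learned from its samples, in polynomial time and in Kullback–Leibler divergence. It follows that valid CMI testing, omnibus CMI testing, noiseless classification and conditional generative modeling are computationally equivalent. When the procedures may themselves be arbitrary polynomial-size networks, the equivalence persists for a known covariate distribution, and each task is feasible exactly when natural proofs of exponential circuit lower bounds exist. All guarantees are worst case, and no cryptographic assumption is used.

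## 1 Introduction

A response $Y$ is conditionally mean independent of $X$ given $Z$ if
$$H_0:\quad \mathbb E[Y\mid X,Z]=\mathbb E[Y\mid Z]\quad\text{a.s.}$$
Zhang, Huang, Yang and Shao (2025) test $H_0$ by training a regression network for $\mathbb E[Y\mid Z]$ and a generative network for $P_{X|Z}$. Their test has correct asymptotic size and detects $n^{-1/2}$ local alternatives, provided that both networks are accurate enough.

This appears to ask for much more than the problem needs. In their imaging applications, the generator must reproduce the conditional distribution of a covered part of a face, while the test returns one bit. Could another efficient test be valid on neural network models even if generators cannot be trained efficiently? We show that it could not. Any such test can be converted into an algorithm that trains them.

### 1.1 Related literature

**Tests based on learned nuisance functions.** The tests of Shah and Peters (2020) and Lundborg et al. (2024) are valid when certain regression errors are small. Zhang et al. (2025) and Zhang, Yang and Shao (2026) use conditional generators. For the partially linear model, Hu and Simchi-Levi (2026) determine the minimax effect of approximation and estimation errors. These results describe what accurate nuisance estimates can achieve. They do not show that a test can be used to compute such estimates.

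**Hardness of testing.** Shah and Peters (2020) show that a test which is valid under every absolutely continuous conditionally independent law has trivial power. Sutherland (2026) proves a related result for pointwise asymptotic level. These arguments use nulls of unbounded complexity. They do not apply once the network size is bounded, because exhaustive search then gives a valid and powerful test.

**Complexity of learning generators.** Kearns et al. (1994) formulated the problem of learning a distribution generated by a circuit, and showed that it is hard under cryptographic assumptions. Xiao (2010) proved that it is at least as hard as learning classifiers under efficiently generated designs. Vadhan (2017) showed that learning classifiers is equivalent to distinguishing true labels from random ones. Table 1 lists the closest sufficient conditions for learning that we know.

| Source | Hypothesis | What is learned | Worst case |
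|---|---|---|---|
| Impagliazzo and Levin (1990); Hirahara and Nanashima (2023) | No one-way functions | Generators | No |
| Carmosino et al. (2016) | Natural proofs | Classifiers, with uniform design and chosen queries | Yes |
| Hirahara and Nanashima (2021); Goldberg and Kabanets (2023) | NP, or time-bounded Kolmogorov complexity, is easy on average | Classifiers | Yes |
| Hirahara and Nanashima (2025) | Time-bounded Kolmogorov complexity is easy | Generators | Yes |
| **Theorem 6** | **A nontrivial CMI test** | **Generators** | **Yes** |
| **Theorem 8** | **A known-design test, or natural proofs** | **Generators, non-uniformly** | **Yes** |

*Table 1: Conditions for efficient learning of general circuits. The hypotheses in the last two rows are also necessary.*

### 1.2 Our contributions

1. We show that size control, together with minimal power, already yields a learner for all generative networks. The generative approach to CMI testing is therefore feasible whenever any approach is, up to polynomial costs.
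2. We prove the converse of Xiao's theorem: learning noiseless classifiers suffices for learning generators.
3. For non-uniform procedures, we show that natural proofs are necessary and sufficient for all these tasks. In that model, this removes the chosen queries and the uniform design from the result of Carmosino et al. (2016), and extends it from classifiers to generators. Goldberg and Kabanets (2023) describe the removal of queries as an open problem.

We know of no earlier proof of these statements, but several ingredients are borrowed. The hashing steps come from Håstad et al. (1999) and Haitner, Reingold and Vadhan (2013). The link between computational entropy and logarithmic loss is due to Vadhan and Zheng (2012). The tree in Appendix B is that of Goldreich, Goldwasser and Micali (1986), with separate keys at different levels as in Damgård and Nielsen (2002). Applebaum, Barak and Xiao (2008) use such trees to turn learners into attacks on known circuits. The minimax step follows Lipton and Young (1994) and Oliveira and Santhanam (2017).

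The difficulty is that the usual cryptographic reductions evaluate the generator at inputs of their choice. A statistician sees only its outputs. We overcome this by using the test twice. The first use shows that a small discriminator exists. The second applies the test to a null distribution whose regression function contains that discriminator.

### 1.3 Organization and notations

Section 2 gives the models, the learning procedure and the main results. Section 3 concludes. The proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$ and $w_{<j}=(w_1,\dots,w_{j-1})$. Logarithms, entropy $H$ and divergence $\mathrm{KL}$ use base two, and $d_{\rm TV}$ is total variation distance. Matrix products are over $\mathbb F_2$. We fix a level $\gamma\in(0,1)$, and take $1/\varepsilon$ to be an integer. An algorithm *accepts* when it outputs 1.

## 2 Conditional Mean Independence Testing and Generative Learning

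### 2.1 Network models

A *network of size $s$* is a Boolean circuit with at most $s$ inputs, $s$ outputs and $s$ binary gates. Constants are free, and depth is unrestricted. A ReLU network evaluated in finite precision is such a circuit, with polynomial overhead. Conversely, $\operatorname{NAND}(a,b)=1-\operatorname{ReLU}(a+b-1)$. The two descriptions are therefore interchangeable here.

Let $\mathcal G_s$ be the set of laws of $G(U)$, where $G$ has size $s$ and $U$ consists of independent fair bits. Covariates are bit strings, and $Y\in[0,1]^{d_Y}$ is written in binary. Departure from $H_0$ is measured by
$$\Gamma(P)=\mathbb E\big\|\mathbb E[Y\mid X,Z]-\mathbb E[Y\mid Z]\big\|_2^2 .$$

A procedure is told the dimensions, $s$ and, where relevant, $\varepsilon$. It may draw i.i.d. observations and use random bits. It is *efficient* if its running time, and hence its sample size, is polynomial in $s/\varepsilon$. A *non-uniform* efficient procedure is a randomized network of polynomial size. That network may depend arbitrarily on these parameters, but not on the unknown distribution.

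We use two simple families of laws with binary $X$ and $Y$.

- Under $N(\mu,f)$, the covariate $Z$ has law $\mu$ on $\{0,1\}^d$. Given $Z$, each of $X,Y$ independently equals the bit $f(Z)$ with probability $3/4$.
- Under $A_d$, the covariate $Z$ is uniform on $\{0,1\}^d$, and a fair bit independent of $Z$ takes the place of $f(Z)$.

Each $N(\mu,f)$ satisfies $H_0$, and even conditional independence. Under $A_d$, the pair $(X,Y)$ is independent of $Z$, its correlation is $1/4$, and $\Gamma(A_d)=1/64$.

**Definition 1.** A test is *nontrivial* if there is a constant $c$ such that, for all large $d$ and all $s\ge d$:

(i) it rejects with probability at most $\gamma$ under every $N(\mu,f)$ with $\mu\in\mathcal G_s$ and $f$ of size $s$;

(ii) it rejects with probability at least $\gamma+s^{-c}$ under $A_d$.

**Remark 2.** *These requirements are statistically mild. The nuisance functions are exactly represented by networks, and both conditional variances equal $3/16$ under the null. There are $2^{O(s\log s)}$ choices of $f$. By Hoeffding's inequality, $O(s\log s)$ observations therefore suffice for the test that rejects when no $f$ predicts at least $5/8$ of the responses. The only issue is computation.*

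### 2.2 Learning procedure

The procedure uses the test through the following object. Let $\mathcal S_k$ be the set of circuits $G:\{0,1\}^k\to\{0,1\}^{k+1}$ with at most $k$ gates. These are generators whose latent dimension is one less than their output dimension. For an algorithm $\mathsf D$ that reads $q$ strings of length $k+1$, put
$$\operatorname{adv}(\mathsf D,G)=\mathbb P\{\mathsf D(G(U_1),\dots,G(U_q))=1\}-\mathbb P\{\mathsf D(U'_1,\dots,U'_q)=1\},$$
where all $U_i,U_i'$ are independent and uniform.

**Definition 3.** A *latent detector* is an algorithm $\mathsf D$, running in time polynomial in $k$, such that for some integer $c$ and all large $k$,
$$\operatorname{adv}(\mathsf D,G)\ge k^{-c}\qquad\text{for every }G\in\mathcal S_k .$$
The algorithm is not given $G$.

Suppose that we have a latent detector and observations $W\sim P\in\mathcal G_s$ on $\{0,1\}^d$, with $s\ge2$. We fit an *autoregressive network* $Q_u$. It is specified by networks computing rational logits $u_j(w_{<j})$, and it sets bit $j$ to one with conditional probability
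$$p_j=\frac{2^{u_j}}{1+2^{u_j}} .$$
Its loss and its conditional entropies are
$$\mathcal L(u)=\mathbb E[-\log Q_u(W)]=H(P)+\mathrm{KL}(P\|Q_u),\qquad h_j=\mathbb E\,H\big(\operatorname{Bern}(p_j(W_{<j}))\big).$$

For a large integer constant $t_0$, set
$$\delta=\frac{\varepsilon}{20s},\qquad t=t_0(s/\delta)^4,\qquad k=5t^2s^2 .$$
Let $q$ be the number of strings that $\mathsf D$ reads at this $k$, and set
$$\rho=\frac{k^{-c}}{2dqt},\qquad \Lambda=\frac{2(d+1)}\rho,\qquad \tau=\frac{\varepsilon}{2d\Lambda^2},\qquad \kappa=\frac{\tau\varepsilon}4 .$$
Start from $u=0$ and repeat the following steps, always with fresh observations.

**Step 1: Encoding.** Compute estimates $\widetilde h_j\in[0,1]$ of $h_j$ to accuracy $\delta$, and put
$$m_j=\max\{0,\lfloor t(\widetilde h_j-3\delta)\rfloor\}.$$
Consider a $t\times j$ binary array with columns $C_1,\dots,C_j$. Its random encoding is the string
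$$\operatorname{Enc}_j=(M_1,\dots,M_d,\ M_1C_1,\dots,M_jC_j,\ \text{fresh fair bits})\in\{0,1\}^{k+1},$$
where the $M_l$ are independent uniform $m_l\times t$ matrices.

**Step 2: Candidate directions.** Choose $j\in[d]$ and $i\in[qt]$ uniformly. Form $qt$ rows from the first $j$ bits of $qt$ observations. In each row after row $i$, replace bit $j$ by an independent draw from $\operatorname{Bern}(p_j(W_{<j}))$. Replace row $i$ by a variable $(w,b)\in\{0,1\}^{j-1}\times\{0,1\}$.

Split the rows into $q$ arrays, encode them independently, and apply $\mathsf D$. With all other rows and all random choices frozen, the output is a function $T(w,b)$. Define $v=(v_1,\dots,v_d)$ by
$$v_j(w)=T(w,1)-T(w,0),\qquad v_l=0\quad(l\ne j).$$
Draw polynomially many such directions independently, and also include $v=0$.

**Step 3: Update.** Estimate the loss, to accuracy $\kappa/8$, at $u$ and at each Frank–Wolfe update $(1-\tau)u+\tau\Lambda v$. If the largest estimated decrease is at least $\kappa/2$, make that update. Otherwise stop and return $Q_u$.

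### 2.3 Theoretical properties

The first proposition justifies the procedure, and the second supplies its detector.

**Proposition 4.** *Given a latent detector, the procedure can be implemented efficiently so that, for every $P\in\mathcal G_s$, it returns $Q_u$ with $\mathrm{KL}(P\|Q_u)\le\varepsilon$ with probability at least $1-\varepsilon$.*

**Proposition 5.** *If an efficient nontrivial test exists, then a latent detector exists.*

Our main result follows. In statements (b), (c) and (e), the guarantee must hold with probability at least $1-\varepsilon$ over training.

**Theorem 6.** *The following statements are equivalent.*

*(a) **Valid testing.** An efficient nontrivial test exists.*

*(b) **Generative modeling.** An efficient algorithm, given observations from any $P\in\mathcal G_s$, returns an autoregressive network $Q$ with $\mathrm{KL}(P\|Q)\le\varepsilon$.*

*(c) **Conditional generation.** An efficient algorithm, given observations from any $P_{XZ}\in\mathcal G_s$, returns a network $\widehat{\mathbb G}$ with independent noise input $\eta$ such that*
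$$\mathbb E_Z\,d_{\rm TV}^2\big(P_{X|Z},\,P_{\widehat{\mathbb G}(\eta,Z)|Z}\big)\le\varepsilon .$$

*(d) **Omnibus testing.** An efficient test rejects with probability at most $\varepsilon$ under every $P\in\mathcal G_s$ satisfying $H_0$, and with probability at least $1-\varepsilon$ under every $P\in\mathcal G_s$ with $\Gamma(P)\ge\varepsilon$.*

*(e) **Noiseless classification.** An efficient algorithm, given observations $(Z,f(Z))$ with $Z\sim\mu\in\mathcal G_s$ and any binary $f$ of size $s$, returns a network with misclassification probability at most $\varepsilon$.*

**Remark 7.** *The error in (c) is the one used in Remark 5 of Zhang et al. (2025). Thus any nontrivial efficient test yields generators as accurate as their theory requires, after a polynomial enlargement of the training sample. Conditional independence testing belongs to the same equivalence class. Indeed, the final loss of our procedure estimates $H(P)$, and four entropies determine the conditional mutual information $I(X;Y\mid Z)$. Conversely, an omnibus test of $I(X;Y\mid Z)=0$ satisfies Definition 1.*

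We next ask whether it helps to know the design, or to choose a different alternative. A *latent family* is a sequence of laws $P_k$ of the form
$$Z\sim\mu_k,\qquad X=G_X(Z,V,\eta),\qquad Y=G_Y(Z,V,\eta').$$
Here $Z,V\in\{0,1\}^k$, and $V,\eta,\eta'$ are uniform and independent of one another and of $Z$. The networks $G_X,G_Y$ and a generator of $\mu_k$ have size polynomial in $k$. We require $\max_z\mu_k(z)$ to decay faster than every power of $k$. After padding, any network that generates $(X,Y)$ from such a diffuse covariate has this form.

Let $P_k^F$ be the law obtained by setting $V=F(Z)$. It satisfies conditional independence and has the same design as $P_k$.

**Theorem 8.** *For non-uniform efficient procedures, statements (a)–(e) are equivalent to one another and to each of the following.*

*(f) **Known-design testing.** For some latent family and some $c$, an efficient test has the following property for all large $k$. It rejects with probability at most $\gamma$ under every $P_k^F$ with $F$ of size $k^4$, and with probability at least $\gamma+k^{-c}$ under $P_k$. The test may know $\mu_k$, $G_X$ and $G_Y$.*

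*(g) **Natural proofs** (Razborov and Rudich, 1997). For some $\beta>0$ and all large $m$, a network of size $2^{O(m)}$ accepts at least a fraction $\beta$ of the truth tables of functions $\{0,1\}^m\to\{0,1\}$, and accepts no truth table of a function of size $2^{\beta m}$.*

**Remark 9.** *Statement (b) is false if one-way functions exist (Kearns et al., 1994; Håstad et al., 1999). Read in this direction, Theorem 6 is a computational version of the Shah–Peters theorem under the weakest possible hypothesis: efficient valid testing is impossible exactly when efficient generative learning is impossible. This does not contradict Zhang et al. (2025), who assume accurate training.*

## 3 Conclusion

Over neural network models, one cannot obtain an efficient valid CMI test without also obtaining an efficient way to train conditional generators. Under standard cryptographic assumptions, a size guarantee must therefore rest on more than the existence of small networks representing the nuisance functions.

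Three questions remain. Our reductions lose polynomial factors, so they do not determine whether $n^{-1/2}$ local power requires a particular training rate. They also increase depth, so they do not give an equivalence within a fixed shallow architecture. Finally, we do not know whether non-uniformity can be removed from Theorem 8.

## Appendix A. Proof of Proposition 4

The choice of $t$ gives $t\delta^2/s^2\ge\sqrt t$, $t\delta\ge\sqrt t$ and $k\le5t^3$. Put $\zeta=2^{1-\sqrt t/2}$. Since $q$ is polynomial in $k$, we may fix $t_0$ so that the guarantee of $\mathsf D$ applies and
$$(d+1)q\zeta\le k^{-c}/2. \tag{1}$$

We begin with a form of the leftover hash lemma.

**Lemma A.1.** *Let $(A_i,B_i)$, $i\in[t]$, be i.i.d. and finitely valued, with $B_i\in\{0,1\}^b$. Put $I_i=-\log\mathbb P(B_i\mid A_i)$ and $h=\mathbb EI_i$, and suppose that $\mathbb EI_i^2\le s^2$. Let $M$ be an independent uniform $m\times tb$ matrix, where $m\le t(h-2\delta)$. Then $(\mathbf A,M,M\mathbf B)$ is within total variation distance $\zeta$ of $(\mathbf A,M,U)$, where $U$ is independent and uniform.*

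*Proof.* Since $I_i\ge0$, we have $\mathbb Ee^{-\lambda I_i}\le\exp(-\lambda h+\lambda^2s^2/2)$ for $\lambda\ge0$. Taking $\lambda=\delta/s^2$ gives
$$\mathbb P\Big\{\sum_iI_i<t(h-\delta)\Big\}\le e^{-t\delta^2/(2s^2)}\le e^{-\sqrt t/2}.$$

Given $\mathbf A$, remove this event from the conditional law of $\mathbf B$. The remaining subprobability measure $p$ has some total mass $r\le1$, and its atoms are at most $2^{-m-t\delta}$. Two distinct vectors have the same image under $M$ with probability $2^{-m}$. Hence
$$\mathbb E_M\sum_y\{p(M^{-1}y)-r2^{-m}\}^2\le\sum_xp(x)^2\le2^{-m-t\delta}.$$
By Cauchy–Schwarz, the corresponding expected $\ell_1$ distance is at most $2^{-t\delta/2}\le2^{-\sqrt t/2}$. The removed event adds at most its probability to the total variation distance. ∎

For the current $u$, define the linear functional
$$\Psi(v)=\sum_{j=1}^d\mathbb E\big[\{W_j-p_j(W_{<j})\}\,v_j(W_{<j})\big].$$

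**Lemma A.2.** *Suppose that $\sum_jh_j\ge H(P)+\varepsilon/2$ and $|\widetilde h_j-h_j|\le\delta$ for all $j$. Then a random direction from Step 2 satisfies $\Psi(v)\ge\rho/2$ with probability at least $\rho/2$.*

*Proof.* Write $W=G(U)$ with $U\in\{0,1\}^s$. Since $t\delta\ge1$, we have $t(h_j-5\delta)\le m_j\le t$. Moreover, either $m_j=0$ or $m_j\le t(h_j-2\delta)$.

Put $m_0=ts+1-\sum_{j=1}^dm_j$. Using $d\le s$ and $\varepsilon=20s\delta$, we obtain
$$1\le m_0\le t\{s-H(P)\}+1-t\varepsilon/4\le t\{s-H(P)-2\delta\}. \tag{2}$$

Let $\nu_j$ be the law of $\operatorname{Enc}_j$ applied to the first $j$ bits of $t$ observations. In particular, $\nu_0$ is uniform. Let $\nu_j'$ be the same law with every bit of column $j$ redrawn from the model. We compare these laws in three stages.

*The law $\nu_d$ is close to the output of a member of $\mathcal S_k$.* Let $\mathbf U=(U^1,\dots,U^t)$, and let $C_1,\dots,C_d$ be the columns of the array with rows $G(U^i)$. With $M_0$ an $m_0\times ts$ matrix, consider the map
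$$(M_0,\dots,M_d,\mathbf U)\longmapsto(M_1,\dots,M_d,\ M_1C_1,\dots,M_dC_d,\ M_0,\ M_0\mathbf U).$$
Its output is one bit longer than its input. It has at most $ts+(ts+1)ts\le k$ inputs and at most $ts+2ts(ts+1)\le k$ gates. Passing additional input bits directly to the end of the output gives a circuit $G^*\in\mathcal S_k$.

We have $H(U\mid W)=s-H(P)$ and $0\le-\log\mathbb P(U\mid W)\le s$. By (2) and Lemma A.1, the pair $(M_0,M_0\mathbf U)$ can be replaced by fresh fair bits at a cost of $\zeta$, even jointly with all rows $G(U^i)$. Thus the output law of $G^*$ is within $\zeta$ of $\nu_d$. In particular, the learner never needs the latent variables.

*The law $\nu_j'$ is close to $\nu_{j-1}$.* If $m_j=0$, the two laws are equal. Otherwise, apply Lemma A.1 with $A=W_{<j}$ and with $B$ the bit drawn from the model. Its conditional entropy is $h_j$, and
$$\mathbb EI^2\le2\max_{0<p\le1}p\log^2p<4\le s^2 .$$
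The other parts of the encoding are functions of $\mathbf A$ and independent randomness. Therefore $d_{\rm TV}(\nu_j',\nu_{j-1})\le\zeta$.

*Telescoping.* Let $a(\nu)$ be the probability that $\mathsf D$ accepts $q$ independent draws from $\nu$. The guarantee for $G^*$, the two comparisons above and (1) give
$$\sum_{j=1}^d\{a(\nu_j)-a(\nu_j')\}\ge k^{-c}-(d+1)q\zeta\ge k^{-c}/2 .$$

For fixed choices in Step 2, $\Psi(v)$ is the difference between the acceptance probabilities when row $i$ has a real $j$th bit and when it has a model bit. After averaging over those choices, the sum over $i$ telescopes to $a(\nu_j)-a(\nu_j')$. Hence
$$\mathbb E_v\Psi(v)\ge\frac{k^{-c}}{2dqt}=\rho .$$
Since $\Psi(v)\le1$, the claim follows. ∎

*Proof of Proposition 4.* The loss for one bit $w$ with logit $x$ is $\log(1+2^x)-wx$. With $p=2^x/(1+2^x)$, its derivative is $p-w$, and its second derivative is at most $1/4$. The entropy of $\operatorname{Bern}(p)$ is $\log(1+2^x)-px$. Consequently,
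$$\Psi(u)=\sum_jh_j-\mathcal L(u)\le d. \tag{3}$$
All iterates satisfy $|u_j|\le\Lambda$. Taylor's theorem therefore gives
$$\mathcal L\big((1-\tau)u+\tau\Lambda v\big)\le\mathcal L(u)-\tau\{\Lambda\Psi(v)-\Psi(u)\}+d\tau^2\Lambda^2/2. \tag{4}$$

Suppose that $\mathrm{KL}(P\|Q_u)>\varepsilon$. There are two cases.

- If $\sum_jh_j<H(P)+\varepsilon/2$, then (3) gives $\Psi(u)<-\varepsilon/2$. For $v=0$, the expression in braces in (4) exceeds $\varepsilon/2$.
- Otherwise Lemma A.2 applies. Any direction with $\Psi(v)\ge\rho/2$ makes that expression at least $1$.

The last term of (4) equals $\tau\varepsilon/4$. In both cases the indicated direction decreases the loss by at least $\kappa$.

Allow at most $J=\lceil4d/\kappa\rceil+1$ rounds, with $\lceil(2/\rho)\ln(4J/\varepsilon)\rceil$ random directions in each. Individual losses lie in $[0,d(\Lambda+1)]$. By Hoeffding's inequality and Lemma A.2, polynomially many observations suffice for the following event to have probability at least $1-\varepsilon/2$: all estimates have their stated accuracy, and a suitable direction is drawn whenever the second case occurs.

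On this event, the procedure cannot stop in Step 3 while $\mathrm{KL}(P\|Q_u)>\varepsilon$, since some estimated decrease is then at least $3\kappa/4$. Every update decreases the true loss by at least $\kappa/4$. As $\mathcal L(0)=d$ and $\mathcal L\ge0$, the procedure stops within $J$ rounds.

It remains to check efficiency. The model enters a direction $v$ only through the lengths $m_j$ and finitely many sampled bits, which are stored as constants. Thus $v$ has size polynomial in $k$, regardless of the size of $u$. Each iterate is a combination of at most $J$ directions, with rational coefficients of polynomial bit length. Computing losses and sampling probabilities to polynomially many bits preserves the stated accuracies and adds less than $\varepsilon/2$ to the failure probability. ∎

## Appendix B. Proof of Proposition 5

We use two intermediate objects. Both run in polynomial time, and their guarantees are required only in large dimensions. The constant $c$ may differ between them.

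A *label detector* reads i.i.d. pairs $(Z,B)\in\{0,1\}^d\times\{0,1\}$. Whenever $Z\sim\mu\in\mathcal G_s$ and $B=f(Z)$ with $f$ of size $s$, its acceptance probability exceeds that under uniform pairs by at least $s^{-c}$.

A nontrivial test gives a label detector. Form $X$ and $Y$ by flipping $B$ independently with probability $1/4$, and accept if the test does not reject.

A *function detector* queries a function $F:\{0,1\}^k\to\{0,1\}^k$. For every $F$ of size $k^4$, its acceptance probability exceeds that for a uniformly random function by at least $k^{-c}$.

A label detector gives a function detector. Take $s=k^4$, draw uniform points $Z_i$, and label each by the first bit of $F(Z_i)$. For a random function, the resulting $n$ pairs are within total variation distance $n^22^{-k}$ of independent uniform pairs.

**Lemma B.1.** *Suppose that a function detector exists, and put $K=k^2$. For any $G_1,\dots,G_K\in\mathcal S_k$, there are randomized networks $\mathsf D_1,\dots,\mathsf D_K$, of size bounded by a fixed polynomial in $k$, such that*
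$$\sum_{i=1}^K\operatorname{adv}(\mathsf D_i,G_i)\ge k^{-c}. \tag{5}$$
*The network $\mathsf D_i$ depends on the generators only through $G_{i+1},\dots,G_K$.*

*Proof.* For $a\in[k]$, define $E_a:\{0,1\}^k\to\{0,1\}^{2k}$ in $k$ steps. Step $b$ replaces the last $k$ bits of the current string by their image under $G_{(a-1)k+b}$.

Fix $v_0\in\{0,1\}^k$. For $z\in\{0,1\}^k$, let $v_a$ be the first or second half of $E_a(v_{a-1})$, according to $z_a$. Put $F(z)=v_k$. This function uses at most $k^3+3k^2\le k^4$ gates.

For $i=(a-1)k+b$ with $0\le b\le k$, define a random function $F_i$ as follows. For each prefix $z_{<a}$, replace the string after step $b$ of level $a$ by an independent uniform string of length $k+b$. Then continue the computation as before.

The two descriptions at a boundary between levels agree in law, because the halves of a uniform string are independent and uniform. The function $F_0$ is $F$ with a uniform $v_0$, and $F_K$ is a uniformly random function. Their acceptance probabilities therefore differ by at least $k^{-c}$, in favor of $F_0$.

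For $i=(a-1)k+b$ with $1\le b\le k$, let $\mathsf D_i$ simulate the function detector. When a query has a new prefix $z_{<a}$, it concatenates $b-1$ fresh fair bits with its next input string. It stores the result as the string after step $b$ for this prefix. It finishes the computation using $G_{i+1},\dots,G_K$.

If the input strings are independent outputs of $G_i$, this simulates $F_{i-1}$. If they are uniform, it simulates $F_i$. Summing the differences proves (5). ∎

**Lemma B.2.** *If a label detector exists, then a latent detector exists.*

*Proof.* Fix $G\in\mathcal S_k$. Apply Lemma B.1 with every $G_i=G$, select the best index, and fix the random bits of that network optimally. This gives a deterministic network $D_G$ with
$$\operatorname{adv}(D_G,G)\ge\alpha:=k^{-c-2}.$$
It reads a block of $q$ strings. We may take $q$, and a bound on its size, to be fixed polynomials in $k$. We will use only the existence of $D_G$.

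Put $R=2k/\alpha^2$. Given a source of strings, produce labelled observations as follows. Draw a fair bit $B$. If $B=1$, let $Z$ consist of $R$ blocks of $q$ fresh source strings. If $B=0$, let $Z$ be a uniform string of the same length. This construction does not use $G$ or $D_G$.

If the source is uniform, then $(Z,B)$ is exactly uniform.

Suppose instead that the source is $G(U)$. Let $p_0$ be the probability that $D_G$ accepts a uniform block. Define $f_G(Z)=1$ when $D_G$ accepts at least a fraction $p_0+\alpha/2$ of the blocks of $Z$. Hoeffding's inequality gives
$$\mathbb P\{B\ne f_G(Z)\}\le e^{-R\alpha^2/2}=e^{-k}.$$
Both $f_G$ and a generator of $Z$ have size at most $S$, for a fixed polynomial $S=S(k)$.

Run the label detector with size parameter $S$. It reads polynomially many observations, say $n$, and has advantage $S^{-c'}$ for a constant $c'$. Our observations are within total variation distance $ne^{-k}$ of i.i.d. copies of $(Z,f_G(Z))$. The resulting advantage against $G$ is thus at least
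$$S^{-c'}-ne^{-k}\ge S^{-c'}/2$$
for all large $k$, uniformly over $G\in\mathcal S_k$. ∎

A nontrivial test gives a label detector, so Lemma B.2 proves Proposition 5.

## Appendix C. Proof of Theorem 6

**(a) ⇒ (b).** Combine Propositions 5 and 4.

**(b) ⇒ (c).** Order the bits so that $Z$ precedes $X$. The autoregressive network can then sample from $Q_{X|Z}$. By Pinsker's inequality and the chain rule,
$$\mathbb E_Z\,d_{\rm TV}^2(P_{X|Z},Q_{X|Z})\le\mathbb E_Z\,\mathrm{KL}(P_{X|Z}\|Q_{X|Z})\le\mathrm{KL}(P\|Q).$$
Learn to accuracy $\varepsilon/4$, and round each sampling probability to within $\varepsilon/(2s)$.

**(c) ⇒ (d).** Learn generators for $Y$ given $(X,Z)$ and for $Y$ given $Z$, each to accuracy $\varepsilon'=(\varepsilon/(64s))^2$. At a fresh $(X,Z)$, draw $Y_1,Y_2$ from the first and $Y_1',Y_2'$ from the second, all independently. Form
$$(Y_1-Y_1')^\top(Y_2-Y_2')\in[-s,s].$$
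With exact generators, its expectation is $\Gamma(P)$. With the learned generators, the expectation changes by at most $8s\sqrt{\varepsilon'}=\varepsilon/8$.

An average of polynomially many copies therefore estimates $\Gamma(P)$ to within $\varepsilon/4$, with total failure probability at most $\varepsilon$. Reject when the average exceeds $\varepsilon/2$.

**(d) ⇒ (a).** All laws in Definition 1 belong to $\mathcal G_{6s}$. Apply (d) with a constant $\varepsilon\le\min\{1/64,\gamma,(1-\gamma)/2\}$.

**(c) ⇒ (e).** The law of $(f(Z),Z)$ belongs to $\mathcal G_{2s}$. Learn its conditional generator to accuracy $\varepsilon^4/4$. Its misclassification probability, averaged over its noise input, is at most $\varepsilon^2/2$. Freeze that input at a random value. By Markov's inequality, the resulting error exceeds $\varepsilon$ with probability at most $\varepsilon/2$.

**(e) ⇒ (b).** Run the learner with $\varepsilon=1/10$, using a constant classifier if it fails to return a network in time. Accept if the classifier predicts one fresh label correctly. The acceptance probability is at least $0.8$ for labels $f(Z)$, and exactly $1/2$ for uniform pairs. This is a label detector, so Lemma B.2 and Proposition 4 apply. ∎

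## Appendix D. Proof of Theorem 8

All the preceding reductions apply unchanged to non-uniform procedures. Thus (a)–(e) remain equivalent. We show that they imply (f) and (g), that each of these gives a function detector, and that a function detector gives (b).

**(a) ⇒ (f).** The laws $A_k$ form a latent family, with the first bit of $V$ as the shared bit. Use the nontrivial test with $d=k$ and $s=k^4$.

**(e) ⇒ (g).** Suppose that the learner with $\varepsilon=1/10$ uses at most $s^c$ observations. Put $\beta=\min\{1/5,1/(2c)\}$ and $s=\lfloor2^{\beta m}\rfloor$. Given the truth table of $f$, train on uniform examples and predict $f$ at a fresh uniform point. Let $a(f)$ be the probability of a correct prediction.

If $f$ has size $s$, then $a(f)\ge0.8$. For a uniformly random $f$ and large $m$,
$$\mathbb Ea(f)\le\tfrac12+s^c2^{-m}\le0.56 .$$
By Markov's inequality, at least one fifth of all functions have $a(f)\le0.7$.

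Repeat the experiment $O(2^m)$ times. Hoeffding's inequality and a union bound over the $2^{2^m}$ truth tables show that some fixed choice of the random bits estimates every $a(f)$ to within $0.04$. With this choice, accept exactly when the estimate is below $0.75$.

**(f) gives a function detector.** Draw $Z_i\sim\mu_k$, query $V_i=F(Z_i)$, and generate $(X_i,Y_i)$. Accept if the test does not reject. If $F$ has size $k^4$, the acceptance probability is at least $1-\gamma$.

For a uniformly random $F$, the $n$ observations can be coupled with a sample from $P_k$ unless two $Z_i$ coincide. The acceptance probability is then at most
$$1-\gamma-k^{-c}+n^2\max_z\mu_k(z)\le1-\gamma-k^{-c}/2$$
for large $k$.

**(g) gives a function detector.** Put $m=\lceil(4/\beta)\log k\rceil$, which is at most $k$ for large $k$. Query the first output bit of $F$ at the $2^m$ inputs that vanish outside the first $m$ coordinates. Accept if the network in (g) does not accept this truth table. The procedure has polynomial size and advantage at least $\beta$.

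**A function detector gives (b).** Let $\pi$ be any distribution on $\mathcal S_k$, and draw $G_1,\dots,G_K$ independently from it. In Lemma B.1, $\mathsf D_i$ is independent of $G_i$. Take expectations in (5), and then fix the index, the other generators and the random bits optimally. This gives a deterministic network $D$ with
$$\mathbb E_{G\sim\pi}\operatorname{adv}(D,G)\ge\alpha:=k^{-c-2}.$$
Its size is bounded by a polynomial that does not depend on $\pi$.

There are finitely many such networks and finitely many $G$. By the minimax theorem, some distribution over these networks has expected advantage at least $\alpha$ against every $G\in\mathcal S_k$.

Draw $O(\alpha^{-2}k\log k)$ networks independently from this distribution. Advantages lie in $[-1,1]$, and $|\mathcal S_k|=2^{O(k\log k)}$. Hoeffding's inequality and a union bound show that, for some outcome, the average advantage is at least $\alpha/2$ against every $G$ simultaneously. Running a uniformly chosen member of this fixed list is a non-uniform latent detector. Proposition 4 now gives (b). ∎

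## References

Applebaum, B., Barak, B. and Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. *FOCS*.

Carmosino, M., Impagliazzo, R., Kabanets, V. and Kolokolova, A. (2016). Learning algorithms from natural proofs. *CCC*.

Damgård, I. and Nielsen, J. B. (2002). Expanding pseudorandom functions; or: From known-plaintext security to chosen-plaintext security. *CRYPTO*.

Goldberg, H. and Kabanets, V. (2023). Improved learning from Kolmogorov complexity. *CCC*.

Goldreich, O., Goldwasser, S. and Micali, S. (1986). How to construct random functions. *Journal of the ACM* 33.

Haitner, I., Reingold, O. and Vadhan, S. (2013). Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing* 42.

Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28.

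Hirahara, S. and Nanashima, M. (2021). On worst-case learning in relativized Heuristica. *FOCS*.

Hirahara, S. and Nanashima, M. (2023). Learning in Pessiland via inductive inference. *FOCS*.

Hirahara, S. and Nanashima, M. (2025). Complexity-theoretic inductive inference. ECCC preprint.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Impagliazzo, R. and Levin, L. (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

Lipton, R. and Young, N. (1994). Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

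Oliveira, I. C. and Santhanam, R. (2017). Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness. *CCC*.

Razborov, A. and Rudich, S. (1997). Natural proofs. *Journal of Computer and System Sciences* 55.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Vadhan, S. and Zheng, C. J. (2012). Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*.

Xiao, D. (2010). Learning to create is as hard as learning to appreciate. *COLT*.

Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.

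Zhang, Y., Yang, Y. and Shao, X. (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.
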